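\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Kernel Ridge Regression in Polylogarithmic Time per Point:\\
Screening Bounds and High-Precision Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
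Random Fourier features and other low-rank methods for kernel ridge regression pay for the statistical dimension of the kernel matrix, which can be comparable to the number of points $n$ even in the plane. We show that in low dimension this cost can be avoided. For the Gaussian, Mat\'ern and rational quadratic kernels, and for general scale mixtures of Gaussians, we give a deterministic algorithm that solves kernel ridge regression on arbitrary points in any fixed dimension in time $n$ times a polylogarithm of $n$, the regularization parameter $\lambda$ and the accuracy. The algorithm is fully dynamic. Inserting or deleting an observation, and returning a prediction, a predictive variance or the marginal likelihood, each take polylogarithmic worst-case time.

The main tool is a bound on the inverse of the regularized kernel matrix. For every dataset in every dimension, its entries decay exponentially on the scale of $\sqrt{\log(n/\lambda)}$ bandwidths, where general matrix theory gives about $\sqrt{n/\lambda}$. This rate is tight. For the Gaussian kernel we also give a preconditioner that solves the problem to polynomial precision in time $n^{1+o(1)}$ in every dimension $o(\log n)$.
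\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) is a basic method of non-parametric estimation. Given observations $(x_1,y_1),\dots,(x_n,y_n)\in\RR^d\times\RR$, a shift-invariant kernel $k$ with $k(0)=1$, and $\lambda>0$, it returns $\bar f(x)=\sum_j\alpha_jk(x-x_j)$, where
\begin{equation}\label{eq:krr}
(K+\lambda I)\alpha=y,\qquad K_{ij}=k(x_i-x_j).
\end{equation}
The same system defines Gaussian process regression with noise variance $\lambda$. There one also needs $\ln\det(K+\lambda I)$ and the predictive variance
\[
v(x)=1-k_x^\T(K+\lambda I)^{-1}k_x,\qquad (k_x)_j=k(x-x_j).
\]
A Cholesky factorization provides all of these in $O(n^3)$ time, and each new observation then costs $O(n^2)$.

Avron, Kapralov, Musco, Musco, Velingker and Zandieh~\cite{AKM} asked how far random Fourier features~\cite{RR} can reduce this cost. They showed that about $n/\lambda$ classical features are sufficient, and sometimes necessary, for a spectral approximation of $K+\lambda I$. For the Gaussian kernel on a low-dimensional box of radius $R$, they found a modified distribution that needs only $R^d$ features up to logarithmic factors. Used as a preconditioner, $s$ features solve~\eqref{eq:krr} in $O(ns^2+n^2)$ time.

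They also proved that the statistical dimension can be as large as $R^d$. So a domain that is many bandwidths wide defeats every low-rank method, even for $d=2$. Fast summation algorithms have the opposite weakness. They multiply by $K$ in nearly linear time on any domain, but the standard bound on the number of conjugate gradient iterations is $\sqrt{n/\lambda}$. This leaves a basic question: can low-dimensional KRR be solved in nearly linear time, whatever the points, the bandwidth and $\lambda$ may be?

We answer it positively. Our starting point is a step in the leverage function bounds of~\cite{AKM}: frequencies beyond $O(\sqrt{\log(n/\lambda)})$ carry so little weight that the ridge absorbs them. Avron et al.\ use this to decide which frequencies to sample. We use it to show that $K+\lambda I$ remains invertible, with the same bound up to a factor of two, when all frequencies are shifted by a small imaginary vector. Our main results are as follows.

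\begin{itemize}
\item We give a deterministic data structure that supports insertions, deletions, predictions, variances and likelihood evaluations in polylogarithmic time in every fixed dimension (Theorem~\ref{thm:main} and Corollary~\ref{cor:queries}). The dependence on $\lambda$ and on the accuracy is also polylogarithmic. In particular,~\eqref{eq:krr} can be solved in nearly linear time. For the standard radial kernels there is no assumption on the points. To our knowledge, no nearly linear bound of this kind was known even for the Gaussian kernel in the plane.

\item We prove that the entries of $(K+\lambda I)^{-1}$ decay exponentially on the scale of $\sqrt{\log(n/\lambda)}$ bandwidths, with constants that do not depend on the dataset or the dimension (Theorem~\ref{thm:screen}).

\item We show that this scale is optimal up to a factor of $7$ (Theorem~\ref{thm:lower}).

\item For the Gaussian kernel we give a simpler static algorithm, based on a preconditioner. At polynomial precision it runs in time $n^{1+o(1)}$ for all $d=o(\log n)$ (Theorem~\ref{thm:gauss}). Under the Strong Exponential Time Hypothesis this range cannot be extended to all $d=O(\log n)$.
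\end{itemize}

The exponents of the logarithms grow linearly with $d$, and we have not optimized them. The results determine the complexity of the problem up to these factors. We do not claim that the algorithms are practical as stated.

\section{Preliminaries}

\subsection{Setup and Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A\preceq B$ if $B-A$ is positive semidefinite (PSD). Throughout,
\[
H=K+\lambda I,\qquad \|u\|_H^2=u^\T Hu,\qquad n_\lambda=n/\lambda .
\]
The statistical dimension is $s_\lambda(K)=\Tr(H^{-1}K)$. Points may be repeated. Running times count operations on real numbers, including comparison, rounding, $\exp$ and $\ln$.

\begin{lem}\label{lem:perturb}
Let $H,H'\succeq\lambda I$ be symmetric $n\times n$ matrices whose entries differ by at most $\delta$. Then $\|H^{-1}-H'^{-1}\|\le n\delta/\lambda^2$ and $|\ln\det H-\ln\det H'|\le n^2\delta/\lambda$.
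\end{lem}
\begin{proof}
We have $\|H-H'\|\le n\delta$. The first bound follows from $H^{-1}-H'^{-1}=H^{-1}(H'-H)H'^{-1}$. The second follows from Weyl's inequality for eigenvalues.
\end{proof}

\subsection{Radial Kernels}

\begin{defn}
A \emph{radial kernel} is a function
\begin{equation}\label{eq:mixture}
k(x)=\int_{(0,\infty)} e^{-\|x\|^2/2\sigma^2}\,d\nu(\sigma),
\end{equation}
where $\nu$ is a probability measure on bandwidths. It is \emph{regular}, with constants $a>0$ and $A\ge1$, if for some length $\sigma_0$ and all $x\neq0$,
\[
1-k(x)\le A(\|x\|/\sigma_0)^a\qquad\text{and}\qquad k(x)\le A(\|x\|/\sigma_0)^{-a}.
\]
\end{defn}

By Schoenberg's theorem~\cite{Sch}, the class~\eqref{eq:mixture} contains every normalized continuous function of $\|x\|$ that vanishes at infinity and is positive definite in all dimensions. The Gaussian, exponential, Mat\'ern, powered exponential and rational quadratic kernels are regular, with constants independent of their length scale.

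Let $z(\eta)_j=e^{i\eta^\T x_j}$. As in~\cite{AKM}, but without the factor $2\pi$,
\begin{equation}\label{eq:bochner}
K=\int \EE_{\eta\sim N(0,\sigma^{-2}I)}\big[z(\eta)z(\eta)^*\big]\,d\nu(\sigma),\qquad 0\preceq z(\eta)z(\eta)^*\preceq nI .
\end{equation}

Only a bounded range of bandwidths matters. To \emph{clip} $k$ to $[\sigma_-,\sigma_+]$ is to replace each $\sigma$ in~\eqref{eq:mixture} by the nearest point of that interval.

\begin{lem}\label{lem:clip}
Let $\delta\in(0,1)$. If $k$ is regular, clipping with $\sigma_\pm=\sigma_0(6A/\delta)^{\pm1/a}$ changes $k$ by at most $\delta$ everywhere. For any radial kernel, clipping to $[\delta r_-,r_+/\delta]$ changes $k(x)$ by at most $\delta$ whenever $\|x\|\in\{0\}\cup[r_-,r_+]$.
\end{lem}
\begin{proof}
From~\eqref{eq:mixture}, $1-k(x)\ge(1-e^{-1/2})\,\nu((0,\|x\|])$ and $k(x)\ge e^{-1/2}\,\nu([\|x\|,\infty))$. So in the first case the mass that is moved is at most $\delta$. In the second case let $\|x\|\in[r_-,r_+]$. Then $e^{-\|x\|^2/2\sigma^2}$ lies in $[0,\delta]$ for $\sigma\le\delta r_-$, and in $[1-\delta,1]$ for $\sigma\ge r_+/\delta$.
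\end{proof}

Our data structure accesses the kernel only through a table of polylogarithmic size that does not depend on the data. Its entries are the Taylor coefficients in~\eqref{eq:C} below, which are one-dimensional integrals of explicit functions against $\nu$. We assume that each can be computed in time polynomial in its order and in the number of bits involved. For the kernels listed above this is standard one-dimensional quadrature.

\subsection{Related Work}

The line of work following~\cite{AKM} has produced better feature maps~\cite{AKK,EMM}. Nystr\"om methods~\cite{MM,RCR,FTU,DEF} give approximations and preconditioners for general kernels. All of these have rank at least of order $s_\lambda(K)$ in the worst case.

The fast multipole method~\cite{GR} and the fast Gauss transform~\cite{GS} multiply by $K$ in nearly linear time in fixed dimension. For products in high dimension see~\cite{IKSW,SSX}. Solvers built on fast products, such as~\cite{GRB}, need more iterations as $n_\lambda$ grows. Hierarchical direct solvers avoid iteration. Their cost depends on the ranks of off-diagonal blocks, and is nearly linear on the line~\cite{AFG} and about $n^{3/2}$ in the plane~\cite{MDHY}.

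The closest work is by Sch\"afer, Sullivan and Owhadi~\cite{SSO} and by Sch\"afer, Katzfuss and Owhadi~\cite{SKO}. They prove that kernel matrices can be factored in nearly linear time when the kernel is the Green's function of an elliptic operator and the points are roughly evenly spaced. Fefferman, Israel and Luli~\cite{FIL} fit a Sobolev function to arbitrary points in nearly linear time, with norm optimal up to a constant factor. These results rely on finite smoothness. So do Stein's results on the \emph{screening effect}, the tendency of nearby observations to mask distant ones, which can fail for very smooth kernels without noise~\cite{St02,St11}. We obtain screening from the ridge instead. This is why we can treat analytic kernels and arbitrary points.

We use several known techniques. Conjugating by an exponential weight to prove decay of an inverse is due to Combes and Thomas~\cite{CT}. For general banded matrices the decay length grows like the square root of the condition number~\cite{DMS}. Computing a matrix function from local blocks is a familiar use of such decay~\cite{BR}. Nested Taylor expansions come from fast multipole methods~\cite{GR}, and splitting a kernel into Gaussians by scale is used for fast summation in~\cite{JG}. Our elimination from fine to coarse scales resembles the multiscale Kalman filter of~\cite{CWB}, which assumes a model on a tree. Overlapping Schwarz preconditioners were found to work well for Gaussian interpolation in experiments~\cite{YBK}.

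\section{The Marginal Likelihood and Algorithmic Guarantees}

The Gaussian process log-likelihood of $y$ is $-\frac12(\cD+\cE+n\ln2\pi)$, where
\[
\cD=\ln\det H,\qquad \cE=y^\T H^{-1}y .
\]
Our main theorem maintains these two numbers. We then show that the other quantities of interest can be read off from the way they change.

\begin{thm}\label{thm:main}
Let $k$ be a radial kernel, $\lambda>0$, $\eps\in(0,1)$ and $N\ge1$. Assume one of the following:
\begin{enumerate}
\item[(a)] $k$ is regular, and $\Theta=1$;
\item[(b)] $\nu$ is supported on $[\sigma_-,\sigma_+]$, and $\Theta=\sigma_+/\sigma_-$;
\item[(c)] all nonzero distances between points lie in a known interval $[r_-,r_+]$, and $\Theta=r_+/r_-$.
\end{enumerate}
Let
\[
L=d^2+\log_2\frac{2N\Theta(\lambda+1/\lambda)}{\eps}.
\]
There is a deterministic data structure that stores up to $N$ observations in $\RR^d\times[-2,2]$ under insertions and deletions, and at all times holds $\cD$ and $\cE$ up to additive error $\eps$. Initialization and each update take $L^{O(d)}$ time in the worst case. With $n\ge1$ observations stored, it uses $nL^{O(d)}$ space. The implied constant is absolute, except that in case (a) it depends on $a$ and $A$.
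\end{thm}

The proof is in \S\ref{sec:multi}.

\begin{cor}\label{cor:queries}
Suppose also that $|y_i|\le1$ for all $i$. At any time, each of the following can be computed up to additive error $\eps$ in $L^{O(d)}$ time:
\begin{enumerate}
\item a coefficient $\alpha_i$, an entry $(H^{-1})_{ij}$, or a ridge leverage score $(H^{-1}K)_{ii}$;
\item the prediction $\bar f(x)$ and the variance $v(x)$ at a new point $x$, which in case (c) must obey the distance bounds.
\end{enumerate}
Taking $N=n$, one can therefore solve~\eqref{eq:krr} and compute $\ln\det H$ and $s_\lambda(K)$, all to accuracy $\eps$, in $nL^{O(d)}$ time.
\end{cor}
\begin{proof}
A label is changed by one deletion and one insertion. Viewing $\cE$ as a function of $y$,
\begin{align*}
4\alpha_i&=\cE(y+e_i)-\cE(y-e_i),\\
2(H^{-1})_{ii}&=\cE(y+e_i)+\cE(y-e_i)-2\cE(y),\\
2(H^{-1})_{ij}&=\cE(y+e_i+e_j)-\cE(y+e_i)-\cE(y+e_j)+\cE(y)\qquad(i\ne j).
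\end{align*}
Also $(H^{-1}K)_{ii}=1-\lambda(H^{-1})_{ii}$.

Now insert $(x,t)$. The Schur complement of the new diagonal entry is $\lambda+v(x)\in[\lambda,\lambda+1]$. So $\cD$ increases by $\ln(\lambda+v(x))$, and $\cE$ increases by $\Delta_t=(t-\bar f(x))^2/(\lambda+v(x))$. The first increase gives $v(x)$, and then $\bar f(x)=(\lambda+v(x))(\Delta_{-1}-\Delta_1)/4$. We delete the point afterwards.

Since $|\bar f(x)|\le n/\lambda$, these formulas amplify errors by at most a fixed polynomial in $N$, $\lambda$ and $1/\lambda$. It suffices to apply Theorem~\ref{thm:main} with capacity $N+1$ and accuracy reduced by such a factor. This changes $L$ by a constant factor.
\end{proof}

When $\Theta$, $\lambda$, $1/\lambda$ and $1/\eps$ are at most polynomial in $n$, the total time is $n\log^{O(d)}n$ for fixed $d$, and $n^{1+o(1)}$ for all $d=o(\log n/\log\log n)$. The output is the KRR estimator itself, up to error $\eps$. Its statistical guarantees therefore carry over without the multiplicative risk inflation that comes with a spectral approximation.

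\begin{rem}
If $K\succeq\gamma I$, then $\|K^{-1}-H^{-1}\|\le\lambda/\gamma^2$. So Corollary~\ref{cor:queries} also solves the interpolation problem $K\alpha=y$, with polylogarithmic dependence on $1/\gamma$.
\end{rem}

\section{Screening and the Spectral Measure}

\begin{thm}\label{thm:screen}
Let $k$ be given by~\eqref{eq:mixture}, where $\nu$ is a nonnegative measure on $(0,\bar\sigma]$ of mass at most $1$. Let
\[
\ell=\bar\sigma\sqrt{2\ln(2+8n_\lambda)} .
\]
For every dimension $d$, all points $x_1,\dots,x_n\in\RR^d$, and all $i,j$,
\begin{equation}\label{eq:screen}
\big|(H^{-1})_{ij}\big|\le\frac2\lambda\,e^{-\|x_i-x_j\|/\ell}.
\end{equation}
\end{thm}

\begin{proof}
Fix $w\in\RR^d$ with $\|w\|=1/\ell$, and let $W=\diag(e^{w^\T x_i})$. The $(i,j)$ entry of $WKW^{-1}$ is $k(x_i-x_j)e^{w^\T(x_i-x_j)}$. Completing the square gives
\[
e^{-\|x\|^2/2\sigma^2}e^{w^\T x}=c_\sigma\,e^{-\|x-\sigma^2w\|^2/2\sigma^2}
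=c_\sigma\,\EE_{\eta\sim N(0,\sigma^{-2}I)}\big[e^{-i\theta}e^{i\eta^\T x}\big],
\]
where $c_\sigma=e^{\sigma^2/2\ell^2}$ and $\theta=\sigma^2w^\T\eta$. Hence, for every $u\in\RR^n$,
\[
u^\T WKW^{-1}u=\int\EE\big[c_\sigma\cos\theta\;|z(\eta)^*u|^2\big]\,d\nu(\sigma).
\]

Since $\sigma^2/\ell^2\le1/(2\ln2)$, we have $1\le c_\sigma\le3/2$. Together with $\cos1>1/2$, this gives
\[
c_\sigma\cos\theta\ge\tfrac12-2\cdot\mathbf 1[|\theta|>1].
\]
The phase $\theta$ is a centered Gaussian of variance $\sigma^2/\ell^2$, so $\Pr(|\theta|>1)\le2e^{-\ell^2/2\bar\sigma^2}\le\lambda/(4n)$. By~\eqref{eq:bochner},
\[
u^\T WKW^{-1}u\ \ge\ \tfrac12u^\T Ku-2n\|u\|^2\cdot\frac{\lambda}{4n}\ \ge\ -\frac\lambda2\|u\|^2 .
\]
Thus $u^\T WHW^{-1}u\ge\frac\lambda2\|u\|^2$ for all $u$, which implies $\|WH^{-1}W^{-1}\|\le2/\lambda$. The $(i,j)$ entry of this matrix is $(H^{-1})_{ij}e^{w^\T(x_i-x_j)}$. Choose $w$ in the direction of $x_i-x_j$.
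\end{proof}

The usual Combes--Thomas argument requires $\|WKW^{-1}-K\|$ to be smaller than $\lambda$, which forces $\|w\|$ to be polynomially small in $n_\lambda$. Here this difference may be far larger than $\lambda$. We only need the weight of each low frequency to keep a positive real part.

\section{Lower Bound for the Screening Length}

\begin{thm}\label{thm:lower}
For the one-dimensional Gaussian kernel with $\sigma=1$, there are datasets and values of $\lambda$, with $n_\lambda$ arbitrarily large, for which~\eqref{eq:screen} fails when $\ell$ is replaced by $\ell/7$.
\end{thm}

\begin{proof}
Let $h>0$ be small and $M=\lceil h^{-6}\rceil$. Take the points $x_j=hj$ for $|j|\le M$, and set
\[
\lambda=e^{h^2/2}\sum_{m\in\ZZ}(-1)^me^{-h^2m^2/2}
=e^{h^2/2}\,\frac{\sqrt{2\pi}}{h}\sum_{l\text{ odd}}e^{-\pi^2l^2/2h^2}>0 .
\]
The second expression comes from Poisson summation. It shows that $\ln n_\lambda=(1+o(1))\pi^2/2h^2$ as $h\to0$. So $\ell=(1+o(1))\pi/h$, and $7/\ell\ge2h$ for small $h$.

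The sequence $u_j=(-1)^je^{h^2j}$ is annihilated by $K+\lambda I$ on the full lattice, because
\[
\sum_{j\in\ZZ}e^{-h^2(i-j)^2/2}u_j=u_i\,e^{h^2/2}\sum_{m\in\ZZ}(-1)^me^{-h^2(m-1)^2/2}=-\lambda u_i .
\]
Its restriction to the dataset therefore satisfies $(Hu)_i=-\sum_{|j|>M}e^{-h^2(i-j)^2/2}u_j$. If the stronger bound held, we would have $|(H^{-1})_{0i}|\le(2/\lambda)e^{-2h^2|i|}$. Using $|i|\ge|j|-|i-j|$,
\[
1=u_0=\sum_i(H^{-1})_{0i}(Hu)_i
\le\frac2\lambda\sum_{|j|>M}e^{-h^2|j|}\sum_{m\in\ZZ}e^{2h^2|m|-h^2m^2/2}
=O\big(h^{-3}\lambda^{-1}e^{-h^2M}\big).
\]
The right side tends to $0$, since $h^2M\ge h^{-4}$ and $\ln(1/\lambda)=O(h^{-2})$. This is a contradiction.
\end{proof}

\section{Improved Preconditioning for the Gaussian Kernel}

With a single bandwidth, locality can be used directly. We cover space by overlapping regions, invert $H$ on each region, and add the results.

\begin{thm}\label{thm:gauss}
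Let $k$ be a Gaussian kernel of any bandwidth, let $\eps\in(0,1)$, and put $L=d+\ln(2n(1+1/\lambda)/\eps)$. For any $n$ points in $\RR^d$ and any $y$, a vector $\wt\alpha$ with $\|\wt\alpha-\alpha\|_H\le\eps\|\alpha\|_H$ can be computed deterministically in time
\[
n\,(2L/d)^{O(d)} .
\]
If $1/\lambda$ and $1/\eps$ are at most polynomial in $n$ and $d=o(\log n)$, this is $n^{1+o(1)}$.
\end{thm}

\paragraph{Proof Outline (the full proof is in Appendix~\ref{app:gauss}).}
The preconditioner is good if every vector can be split into local pieces without much increase in the total squared $H$-norm. Cutting at the boundaries of boxes creates high frequencies, and does not achieve this. We cut instead with boxes blurred by a Gaussian. These are the windows that Avron et al.~\cite{AKM} use to bound the leverage function, and their translates sum to one. The cost of the split is at most that of slightly narrowing the kernel, which changes the $H$-norm by a factor $e^{O(d)}$. On each region the kernel has low rank, so the local inverses are cheap.

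\begin{rem}
The range of dimensions is close to the best possible, by a standard argument (compare~\cite{BIS}). Assuming the Strong Exponential Time Hypothesis, for every $\delta>0$ there are $\gamma,c>0$ such that $(1+\gamma)$-approximating the least Hamming distance between two sets of $n$ points in $\{0,1\}^{c\log n}$ takes $\Omega(n^{2-\delta})$ time~\cite{Rub}. Let $y$ be the indicator of one set, and choose the bandwidth so that Hamming distance $t$ gives kernel value $n^{-2/\gamma}$. The entries of $Ky$, known to inverse polynomial accuracy, then distinguish least distance at most $t$ from least distance at least $(1+\gamma)t$. The identity $\lambda y-\lambda^2\alpha=Ky-K^2H^{-1}y$ recovers them from a solution of~\eqref{eq:krr} with $\lambda$ and $1/\eps$ polynomial in $n$.
\end{rem}

\section{Eliminating One Scale at a Time}\label{sec:multi}

We now prove Theorem~\ref{thm:main}. A general radial kernel may have components as wide as the whole dataset, so Theorem~\ref{thm:screen} says little about $H$ itself. We add the components in order of increasing bandwidth, and apply Theorem~\ref{thm:screen} to each partial sum. At the moment a component is added, the whole current inverse is local on the scale of that component. Each step can therefore be carried out on small neighborhoods.

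\subsection{Parameters and Features}

Lemmas~\ref{lem:perturb} and~\ref{lem:clip} reduce cases (a) and (c) to case (b), at the cost of a constant factor in $L$. We also replace $L$ by an integer that is larger by a sufficiently large absolute constant factor. Set
\[
q=L^3,\qquad\delta=2^{-q},\qquad\rho=L^4 .
\]
Since $d\le\sqrt L$, each of $N$, $\lambda$, $1/\lambda$, $1/\eps$, $2+8N/\lambda$ and $q^d$ is at most $2^L$. Call a quantity \emph{moderate} if it is at most $2^{O(L)}$, with an absolute constant. All matrices below have at most $Nq^d$ rows and columns. Their spectral norms and their largest entries therefore agree up to moderate factors.

Rescale the points so that $\sigma_-=\sqrt d$, and let $J=\lfloor\log_2\Theta\rfloor+1\le L$. For $0\le j<J$, let $k_j$ be the part of~\eqref{eq:mixture} with $2^j\sqrt d\le\sigma<2^{j+1}\sqrt d$, and let $K_j$ be its kernel matrix.

A \emph{cell of level $j$} is a cube $Q=2^j(m+[0,1)^d)$ with $m\in\ZZ^d$. We write $o_Q$ for its center. The distance $\dist(Q,Q')$ between two cells of the same level is the $\ell_\infty$ distance between their indices $m$. A cell is \emph{occupied} if it contains a data point.

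The features of level $j$ are indexed by pairs $(Q,\beta)$, where $Q$ is an occupied cell of level $j$ and $\beta$ is a multi-index with $|\beta|<q$. Define
\begin{align}
(\Phi_j)_{i,(Q,\beta)}&=\mathbf 1[x_i\in Q]\,\big(2^{-j}(x_i-o_Q)\big)^\beta,\notag\\
(C_j)_{(Q,\beta),(Q',\beta')}&=\frac{(-1)^{|\beta'|}\,2^{j(|\beta|+|\beta'|)}}{\beta!\,\beta'!}\;\partial^{\beta+\beta'}k_j(o_Q-o_{Q'}).\label{eq:C}
\end{align}
We use cells, and sets of cells, as subscripts for the corresponding blocks of a matrix.

\begin{lem}\label{lem:features}
The following hold for every level $j$.
\begin{enumerate}
\item $C_j$ is PSD, and the entries of $(C_j)_{QQ'}$ are at most $2^de^{-\dist(Q,Q')^2/16d}$ in absolute value.
\item The entries of $\Phi_jC_j\Phi_j^\T-K_j$ are at most $3\delta k_j(0)$ in absolute value.
\item $\Phi_{j+1}=\Phi_jT_j$, where the only nonzero block in block row $Q$ of $T_j$ lies in the block column of the parent of $Q$. This block, denoted $T_Q$, depends only on the position of $Q$ inside its parent, and its entries lie in $[-1,1]$.
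\end{enumerate}
\end{lem}

This is a routine calculation, given in Appendix~\ref{app:features}.

\subsection{The Exact Recursion}

Define $\wh H_0=\lambda I$, and for $t\in[0,1]$ let
\[
\wh H_{j,t}=\wh H_j+t\,\Phi_jC_j\Phi_j^\T,\qquad \wh H_{j+1}=\wh H_{j,1}.
\]
All of these matrices are $\succeq\lambda I$. The entries of $\wh H_J$ are within $3\delta$ of those of $H$. By Lemma~\ref{lem:perturb}, it suffices to maintain $\ln\det\wh H_J$ and $y^\T\wh H_J^{-1}y$. Let
\[
S_j=\Phi_j^\T\wh H_j^{-1}\Phi_j,\quad b_j=\Phi_j^\T\wh H_j^{-1}y,\quad
F_{j,t}=\Phi_j^\T\wh H_{j,t}^{-1}\Phi_j,\quad g_j=\Phi_j^\T\wh H_{j+1}^{-1}y .
\]
Their norms are moderate, with a constant that does not depend on $j$. The pair $(S_j,b_j)$ holds everything that the coarser levels need to know about the data.

\begin{lem}\label{lem:recursion}
For $0\le j<J$ and $t\in[0,1]$,
\begin{gather}
F_{j,t}(I+tC_jS_j)=S_j,\qquad g_j=b_j-F_{j,1}C_jb_j,\label{eq:riccati}\\
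S_{j+1}=T_j^\T F_{j,1}T_j,\qquad b_{j+1}=T_j^\T g_j,\label{eq:up}\\
y^\T\wh H_{j+1}^{-1}y=y^\T\wh H_j^{-1}y-g_j^\T C_jb_j,\qquad
\ln\det\wh H_{j+1}=\ln\det\wh H_j+\int_0^1\Tr(F_{j,t}C_j)\,dt.\label{eq:totals}
\end{gather}
\end{lem}
\begin{proof}
The resolvent identity reads
\[
\wh H_{j,t}^{-1}=\wh H_j^{-1}-t\,\wh H_{j,t}^{-1}\Phi_jC_j\Phi_j^\T\wh H_j^{-1}.
\]
Multiplying it by $\Phi_j^\T$ or $y^\T$ on the left, and by $\Phi_j$ or $y$ on the right, gives~\eqref{eq:riccati} and the first part of~\eqref{eq:totals}. Equation~\eqref{eq:up} follows from $\Phi_{j+1}=\Phi_jT_j$. Finally, $\frac{d}{dt}\ln\det\wh H_{j,t}=\Tr(F_{j,t}C_j)$.
\end{proof}

We replace the integral by a finite sum, using the next lemma. It is also proved in Appendix~\ref{app:features}.

\begin{lem}\label{lem:quad}
There are $q(L+1)$ nodes $t_l\in[0,1]$ and positive weights $\omega_l$ with sum $1$, independent of the data, such that for every $j$,
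\[
\Big|\int_0^1\Tr(F_{j,t}C_j)\,dt-\sum_l\omega_l\Tr(F_{j,t_l}C_j)\Big|\le\delta .
\]
\end{lem}

\subsection{The Recursion Is Local}

Fix a level $j$ and $t\in[0,1]$, and write $F,S,C$ for $F_{j,t},S_j,C_j$.

\begin{lem}\label{lem:local}
If $\dist(Q,Q')>\rho$, the entries of $F_{QQ'}$, $C_{QQ'}$ and $(FC)_{QQ'}$ are at most $2^{O(L)}\delta$ in absolute value.
\end{lem}
\begin{proof}
We prove the bound for $F$ and $C$ at all distances of at least $\rho/2$. The bound for $FC$ then follows, since each product $F_{QQ''}C_{Q''Q'}$ has one factor at such a distance and the other factor is moderate. For $C$, the bound follows from Lemma~\ref{lem:features}.

For $F$, apply Theorem~\ref{thm:screen} to the kernel $k_0+\dots+k_{j-1}+tk_j$. Its bandwidths are below $2^{j+1}\sqrt d$, so $\ell\le3\cdot2^j\sqrt{dL}\le3\cdot2^jL^{3/4}$. Points in cells at distance at least $\rho/2$ are at least $2^j(\rho/2-1)\ge q\ell$ apart. The corresponding entries of the inverse of the regularized kernel matrix are thus at most $2\delta/\lambda$.

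That regularized kernel matrix is entrywise within $3\delta$ of $\wh H_{j,t}$. By Lemma~\ref{lem:perturb}, the same entries of $\wh H_{j,t}^{-1}$ are at most $2\delta/\lambda+3N\delta/\lambda^2$. Each entry of $F_{QQ'}$ is a sum of at most $N^2$ of them, with coefficients in $[-1,1]$.
\end{proof}

For an occupied cell $Q$, let $B=B(Q)$ be the set of occupied cells within distance $\rho$ of $Q$. The next lemma shows that block row $Q$ of $F$ can be computed from approximate data on $B$ alone.

\begin{lem}\label{lem:section}
Let $\delta\le\zeta\le2^{-L^2}$. Suppose $\wt S$ and $\wt C$, not necessarily symmetric, are entrywise within $\zeta$ of $S_{BB}$ and $C_{BB}$. Then $I+t\wt C\wt S$ is invertible. Block row $Q$ of $\wt S(I+t\wt C\wt S)^{-1}$, extended by zeros outside $B$, is entrywise within $2^{O(L)}\zeta$ of block row $Q$ of $F$.
\end{lem}
\begin{proof}
Let $G=I+tC_{BB}S_{BB}$ and $V=S_{BB}^{1/2}$. Then
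\[
G^{-1}=I-tC_{BB}V(I+tVC_{BB}V)^{-1}V .
\]
As $VC_{BB}V$ is PSD, $\|G^{-1}\|\le1+\|C\|\|S\|$, which is moderate.

Let $B'$ be the set of occupied cells outside $B$. The $(Q,B)$ block of the first equation in~\eqref{eq:riccati} is
\[
F_{QB}\,G=S_{QB}-t\big(F_{QB'}C_{B'B}S_{BB}+(FC)_{QB'}S_{B'B}\big).
\]
By Lemma~\ref{lem:local}, the last term has norm at most $2^{O(L)}\delta$. So $\|F_{QB}-S_{QB}G^{-1}\|\le2^{O(L)}\delta$. The same lemma gives $\|F_{QB'}\|\le2^{O(L)}\delta$.

It remains to pass to the approximate data. The matrix $\wt G=I+t\wt C\wt S$ satisfies $\|\wt G-G\|\le2^{O(L)}\zeta\le1/(2\|G^{-1}\|)$. Hence it is invertible, and $\|\wt G^{-1}-G^{-1}\|\le2\|G^{-1}\|^2\|\wt G-G\|\le2^{O(L)}\zeta$. It follows that $\|\wt S\wt G^{-1}-S_{BB}G^{-1}\|\le2^{O(L)}\zeta$.
\end{proof}

\subsection{The Data Structure}

At initialization we tabulate the numbers~\eqref{eq:C} to accuracy $\delta$, for all levels and all cell offsets of $\ell_\infty$ norm at most $2\rho$. We denote them by $\wt C$. We also tabulate the $2^d$ matrices $T_Q$ and the rule of Lemma~\ref{lem:quad}.

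For each level $j<J$ we keep the occupied cells in a balanced search tree. Each cell $Q$ stores a \emph{record} and an \emph{output}.

The record consists of the number of points in $Q$, a block $\wt b_Q$, and a block row $\wt S_{Q,\cdot}$ supported on $B(Q)$. These approximate the corresponding parts of $b_j$ and $S_j$. At level $0$ they are read from $b_0=\Phi_0^\T y/\lambda$ and from the block diagonal matrix $S_0=\Phi_0^\T\Phi_0/\lambda$.

The output is computed from the records of the cells in $B=B(Q)$. For $t=1$ and for each node $t=t_l$, let $\wt F^{\,t}_{QB}$ be block row $Q$ of $\wt S_{BB}(I+t\wt C_{BB}\wt S_{BB})^{-1}$. The output consists of $\wt F^{\,1}_{QB}$ and
\[
\wt g_Q=\wt b_Q-\wt F^{\,1}_{QB}\wt C_{BB}\wt b_B,\qquad
\cE_Q=\wt g_Q^\T\,\wt C_{QB}\wt b_B,\qquad
\cD_Q=\sum_l\omega_l\Tr\big(\wt F^{\,t_l}_{QB}\wt C_{BQ}\big).
\]

The record of a cell $P$ of level $j+1$ is computed from the outputs of its occupied children:
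\[
\wt S_{PP'}=\sum_{Q\subset P}\ \sum_{Q'\in B(Q),\;Q'\subset P'}T_Q^\T\,\wt F^{\,1}_{QQ'}\,T_{Q'},\qquad
\wt b_P=\sum_{Q\subset P}T_Q^\T\,\wt g_Q .
\]
This block row is supported within distance $(\rho+1)/2\le\rho$ of $P$, as required. The values we report are
\[
\wt\cD=n\ln\lambda+\sum_Q\cD_Q,\qquad\wt\cE=\|y\|^2/\lambda-\sum_Q\cE_Q,
\]
where the sums run over the occupied cells of all levels.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} Every stored number is a function of the current observations, so errors do not accumulate over updates. We claim that the records of level $j$ are entrywise within $\zeta_j=2^{cLj}\delta$ of $S_j$ and $b_j$, for an absolute constant $c$. Blocks that are not stored are read as zero. Note that $\zeta_j\le2^{cL^2-L^3}\le2^{-L^2}$ for all $j\le J$.

The records of level $0$ are exact. Suppose the claim holds at level $j$. By Lemma~\ref{lem:section}, each $\wt F^{\,t}_{QB}$, extended by zeros, is within $2^{O(L)}\zeta_j$ of block row $Q$ of $F_{j,t}$. The formulas for $\wt g_Q$, $\cE_Q$ and $\cD_Q$ are those for
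\[
(g_j)_Q,\qquad(g_j)_Q^\T(C_jb_j)_Q,\qquad\sum_l\omega_l\Tr\big((F_{j,t_l}C_j)_{QQ}\big),
\]
with approximate inputs and with the terms outside $B$ omitted. By Lemma~\ref{lem:local}, the omitted terms are at most $2^{O(L)}\delta$. All exact quantities are moderate, so each output has error at most $2^{O(L)}\zeta_j$. By~\eqref{eq:up}, so does each record of level $j+1$. The implied constants do not depend on $j$ or $c$, and the claim follows for large $c$.

Now sum the errors of $\cD_Q$ and $\cE_Q$ over the at most $NJ$ occupied cells, and apply~\eqref{eq:totals}, Lemma~\ref{lem:quad} and Lemma~\ref{lem:perturb}. The errors of $\wt\cD$ and $\wt\cE$ are at most $2^{O(L)-L^2}\le\eps$.

\emph{Updates.} Suppose a point $x$ is inserted or deleted, and let $Q_j(x)$ be the cell of level $j$ that contains it. We claim that every record of level $j$ that changes, appears or disappears lies within distance $\rho+1$ of $Q_j(x)$.

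At level $0$ only the record of $Q_0(x)$ is affected, and we add or subtract the contribution of $x$. If the claim holds at level $j$, only outputs within distance $2\rho+1$ of $Q_j(x)$ are affected. Cells at distance $r$ have parents at distance at most $(r+1)/2$. So the parents of these cells lie within distance $\rho+1$ of $Q_{j+1}(x)$, which proves the claim.

An update therefore recomputes at most $(4\rho+3)^d$ records and outputs on each of $J$ levels, and adjusts the two sums. Each output requires $q(L+1)+1$ inversions of matrices of order at most $q^d(2\rho+1)^d$. Each search takes $O(d\log(N+1))$ time. The total is $L^{O(d)}$. The same bound covers initialization and the size of each of the at most $nJ$ stored cells.
\end{proof}

\section{Conclusions}

In fixed dimension, kernel ridge regression with any of the standard radial kernels costs polylogarithmic time per point, to any polynomial accuracy, on arbitrary and changing data. The statistical dimension, which governs every low-rank method, does not enter the running time. The quantity $\sqrt{\log n_\lambda}$ appears in~\cite{AKM} as the range of frequencies that must be sampled. It turns out to be also the distance over which the inverse kernel matrix decays.

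Several questions remain. The exponent in $L^{O(d)}$ is large, and reducing it is the main step toward a practical algorithm. We reach all dimensions $o(\log n)$ only for the static Gaussian problem. Finally, Theorem~\ref{thm:screen} needs a spectral density that can be shifted in a complex direction. We do not know whether nearly linear time is possible for band-limited kernels when $d\ge2$.

\begin{thebibliography}{MDHY17}

\bibitem[AFG+16]{AFG} S.~Ambikasaran, D.~Foreman-Mackey, L.~Greengard, D.~W. Hogg, and M.~O'Neil. Fast direct methods for Gaussian processes. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 38(2), 2016.

\bibitem[AKK+20]{AKK} T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~P. Woodruff, and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. In \emph{SODA}, 2020.

\bibitem[AKM+17]{AKM} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, and A.~Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In \emph{ICML}, 2017. Full version: arXiv:1804.09893.

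\bibitem[BIS17]{BIS} A.~Backurs, P.~Indyk, and L.~Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In \emph{NIPS}, 2017.

\bibitem[BR07]{BR} M.~Benzi and N.~Razouk. Decay bounds and $O(n)$ algorithms for approximating functions of sparse matrices. \emph{Electron. Trans. Numer. Anal.}, 28, 2007.

\bibitem[CT73]{CT} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.

\bibitem[CWB94]{CWB} K.~C. Chou, A.~S. Willsky, and A.~Benveniste. Multiscale recursive estimation, data fusion, and regularization. \emph{IEEE Trans. Automat. Control}, 39(3), 1994.

\bibitem[DEF+23]{DEF} M.~D\'iaz, E.~N. Epperly, Z.~Frangella, J.~A. Tropp, and R.~J. Webber. Robust, randomized preconditioning for kernel ridge regression. arXiv:2304.12465, 2023.

\bibitem[DMS84]{DMS} S.~Demko, W.~F. Moss, and P.~W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43, 1984.

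\bibitem[EMM20]{EMM} T.~Erd\'elyi, C.~Musco, and C.~Musco. Fourier sparse leverage scores and approximate kernel learning. In \emph{NeurIPS}, 2020.

\bibitem[FIL16]{FIL} C.~Fefferman, A.~Israel, and G.~K. Luli. Fitting a Sobolev function to data I--III. \emph{Rev. Mat. Iberoam.}, 32, 2016.

\bibitem[FTU21]{FTU} Z.~Frangella, J.~A. Tropp, and M.~Udell. Randomized Nystr\"om preconditioning. arXiv:2110.02820, 2021.

\bibitem[GR87]{GR} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.}, 73, 1987.

\bibitem[GRB22]{GRB} P.~Greengard, M.~Rachh, and A.~Barnett. Equispaced Fourier representations for efficient Gaussian process regression from a billion data points. arXiv preprint, 2022.

\bibitem[GS91]{GS} L.~Greengard and J.~Strain. The fast Gauss transform. \emph{SIAM J. Sci. Stat. Comput.}, 12, 1991.

\bibitem[IKSW25]{IKSW} P.~Indyk, M.~Kapralov, K.~Sheth, and T.~Wagner. Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. In \emph{ICLR}, 2025.

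\bibitem[Ind61]{Ind} J.~Indritz. An inequality for Hermite polynomials. \emph{Proc. Amer. Math. Soc.}, 12, 1961.

\bibitem[JG23]{JG} S.~Jiang and L.~Greengard. A dual-space multilevel kernel-splitting framework for discrete and continuous convolution. arXiv preprint, 2023.

\bibitem[MDHY17]{MDHY} V.~Minden, A.~Damle, K.~L. Ho, and L.~Ying. Fast spatial Gaussian process maximum likelihood estimation via skeletonization factorizations. \emph{Multiscale Model. Simul.}, 15(4), 2017.

\bibitem[MM17]{MM} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. In \emph{NIPS}, 2017.

\bibitem[RCR17]{RCR} A.~Rudi, L.~Carratino, and L.~Rosasco. FALKON: An optimal large scale kernel method. In \emph{NIPS}, 2017.

\bibitem[RR07]{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

\bibitem[Rub18]{Rub} A.~Rubinstein. Hardness of approximate nearest neighbor search. In \emph{STOC}, 2018.

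\bibitem[Sch38]{Sch} I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39, 1938.

\bibitem[SKO21]{SKO} F.~Sch\"afer, M.~Katzfuss, and H.~Owhadi. Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM J. Sci. Comput.}, 43(3), 2021.

\bibitem[SSO21]{SSO} F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.}, 19(2), 2021.

\bibitem[SSX25]{SSX} R.~Shah, S.~Silwal, and H.~Xu. Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540, 2025.

\bibitem[Ste02]{St02} M.~L. Stein. The screening effect in kriging. \emph{Ann. Statist.}, 30(1), 2002.

\bibitem[Ste11]{St11} M.~L. Stein. When does the screening effect hold? \emph{Ann. Statist.}, 39(6), 2011.

\bibitem[TW05]{TW} A.~Toselli and O.~Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.

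\bibitem[YBK10]{YBK} R.~Yokota, L.~A. Barba, and M.~G. Knepley. PetRBF: A parallel $O(N)$ algorithm for radial basis function interpolation with Gaussians. \emph{Comput. Methods Appl. Mech. Engrg.}, 199, 2010.

\end{thebibliography}

\appendix

\section{Taylor Features and Quadrature}\label{app:features}

\begin{proof}[Proof of Lemma~\ref{lem:features}]
Let $\mu_j$ be the spectral measure of $k_j$. It is a mixture of the measures $N(0,\sigma^{-2}I)$ with $2^j\sqrt d\le\sigma<2^{j+1}\sqrt d$, and it has mass $k_j(0)\le1$. Let
\[
\psi_{Q,\beta}(\eta)=e^{i\eta^\T o_Q}\,(i2^j\eta)^\beta/\beta!\,.
\]

\emph{Part 1.} Differentiating $k_j(x)=\int e^{i\eta^\T x}d\mu_j(\eta)$ shows that $C_j$ is the Gram matrix of the functions $\psi_{Q,\beta}$ in $L_2(\mu_j)$. So it is PSD.

For the decay we use Cram\'er's inequality for Hermite functions, in the form $\big|\frac{d^m}{ds^m}e^{-s^2/2}\big|\le\sqrt{m!}\,e^{-s^2/4}$~\cite{Ind}. For a single bandwidth $\sigma\ge2^j$, the expression~\eqref{eq:C} is a product over coordinates. A coordinate with derivative orders $m,m'$ and offset $s$ contributes at most
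\[
\frac{\sqrt{(m+m')!}}{m!\,m'!}\,e^{-s^2/4\sigma^2}\le\sqrt{\frac{2^m}{m!}}\sqrt{\frac{2^{m'}}{m'!}}\;e^{-s^2/4\sigma^2}\le2e^{-s^2/4\sigma^2}.
\]
Now use $\|o_Q-o_{Q'}\|\ge2^j\dist(Q,Q')$ and $\sigma<2^{j+1}\sqrt d$, and integrate over $\sigma$.

\emph{Part 2.} For $x_a\in Q$, put $s=\eta^\T(x_a-o_Q)$. By the multinomial theorem,
\[
\sum_{|\beta|<q}(\Phi_j)_{a,(Q,\beta)}\,\psi_{Q,\beta}(\eta)=e^{i\eta^\T o_Q}\sum_{m<q}\frac{(is)^m}{m!}.
\]
This differs from $e^{i\eta^\T x_a}$ by at most $|s|^q/q!$. Since $\|x_a-o_Q\|\le2^j\sqrt d/2$, the variance of $s$ is at most $1/4$ under each component of $\mu_j$. So the $L_2(\mu_j)$ norm of the difference is at most
\[
\sqrt{k_j(0)}\;2^{-q}\,\frac{\sqrt{(2q-1)!!}}{q!}\le\delta\sqrt{k_j(0)}.
\]
The functions $e^{i\eta^\T x_a}$ have norm $\sqrt{k_j(0)}$ and Gram matrix $K_j$. The two Gram matrices therefore differ entrywise by at most $(2\delta+\delta^2)k_j(0)$.

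\emph{Part 3.} Let $P$ be the parent of $Q$, and let $u=2^{-j}(x-o_Q)$. Then $2^{-j-1}(x-o_P)=u/2+\tau/4$, where $\tau\in\{\pm1\}^d$ is the position of $Q$ inside $P$. Define $T_Q$ by $(u/2+\tau/4)^\beta=\sum_\gamma(T_Q)_{\gamma\beta}u^\gamma$. Only $|\gamma|\le|\beta|<q$ occur, and the absolute values of the coefficients sum to $(3/4)^{|\beta|}\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
We have $\Tr(F_{j,t}C_j)=\sum_\xi\xi/(1+t\xi)$, where $\xi$ runs over the $n$ eigenvalues of $\wh H_j^{-1/2}\Phi_jC_j\Phi_j^\T\wh H_j^{-1/2}$. These lie in $[0,2N/\lambda]\subseteq[0,2^L]$. Split $[0,1]$ into $[0,2^{-L}]$ and the intervals $[2^{-l},2^{1-l}]$ for $1\le l\le L$. On each interval use the $q$-point Gauss--Legendre rule, which has positive weights and is exact for polynomials of degree less than $2q$.

Consider an interval with midpoint $t_0$ and half-length $r$, and let $\xi_0=\xi/(1+t_0\xi)$. For every interval we have $\xi_0r\le1/3$, and
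\[
\frac{\xi}{1+t\xi}=\xi_0\sum_{m\ge0}\big(-\xi_0(t-t_0)\big)^m .
\]
On the interval, the terms with $m\ge2q$ sum to at most $\frac32\xi_09^{-q}$ in absolute value. So the quadrature error is at most $4r\cdot\frac32\xi_09^{-q}\le2\cdot9^{-q}$. The total error is at most $2N(L+1)9^{-q}\le\delta/2$. The integrand and its derivative are moderate, so it is enough to compute the nodes and weights to $O(q)$ bits.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Rescale so that $\sigma=1$. In this appendix $L$ is as in Theorem~\ref{thm:gauss}, so $d\le L$ and $1+n_\lambda\le e^L$. Let $A$ be a large absolute constant, and set
\[
\theta=\frac d{4L}\le\frac14,\qquad h=\sqrt{2\pi/\theta},\qquad r=\sqrt{AL/\theta}.
\]
Partition $\RR^d$ into a grid of boxes $Q$ of side $h$. Let $\Omega_Q$ be the set of indices of the points within Euclidean distance $r$ of $Q$. The grid offsets of the boxes within distance $3r$ of a given box have norm $O(\sqrt{AL})$. By a volume bound, there are at most $\chi=(O(AL/d))^{d/2}$ of them. In particular, each index lies in at most $\chi$ of the sets $\Omega_Q$.

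Let $R_Q$ be the restriction to $\Omega_Q$, let $H_Q=R_QHR_Q^\T$, and define
\[
M=\sum_QR_Q^\T H_Q^{-1}R_Q .
\]
The standard identity for additive Schwarz preconditioners~\cite[Chapter~2]{TW} states that
\begin{equation}\label{eq:schwarz}
u^\T M^{-1}u=\min\Big\{\sum_Q\|u_Q\|_H^2\;:\;u=\sum_Qu_Q,\ \ u_Q\text{ supported on }\Omega_Q\Big\}.
\end{equation}

\subsection{Bounding $M$ from Above}

Take any decomposition as in~\eqref{eq:schwarz}, and expand $\|u\|_H^2=\sum_{Q,Q'}u_Q^\T Hu_{Q'}$. The pairs of boxes within distance $3r$ contribute at most $\chi\sum_Q\|u_Q\|_H^2$. For the other pairs, the relevant entries of $H$ are at most $e^{-r^2/2}\le e^{-2AL}$. They contribute at most
\[
e^{-2AL}\Big(\sum_Q\|u_Q\|_1\Big)^2\le e^{-2AL}\,n\chi\sum_Q\|u_Q\|^2\le\chi\sum_Q\|u_Q\|_H^2 .
\]
Hence $H\preceq2\chi M^{-1}$, that is, $M\preceq2\chi H^{-1}$.

\subsection{Bounding $M$ from Below}

Let $\gamma(x)=(\theta/\pi)^{d/2}e^{-\theta\|x\|^2}$ and $\Gamma_a=\diag(\gamma(x_i-a))$. The blurred boxes $W_Q=\int_Q\Gamma_a\,da$ sum to the identity. Our choice of $h$ gives
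\[
h^d\int\gamma(x-a)\gamma(x'-a)\,da=e^{-\theta\|x-x'\|^2/2}.
\]
So by the Cauchy--Schwarz inequality,
\[
\sum_Q\|W_Qu\|_H^2\le h^d\int_{\RR^d}\|\Gamma_au\|_H^2\,da=u^\T(K'+\lambda I)u,
\]
where $K'$ is the Gaussian kernel matrix with spectral measure $N(0,(1+\theta)I)$.

On $\{\|\eta\|^2\le10L\}$, the density of this measure is at most $e^{5\theta L}=e^{5d/4}$ times that of $N(0,I)$. By a Chernoff bound, the complement has mass at most $2^{d/2}e^{-2L}\le\lambda/n$. Thus~\eqref{eq:bochner} gives $K'\preceq e^{5d/4}K+\lambda I$, and so
\[
\sum_Q\|W_Qu\|_H^2\le e^{5d/4}\|u\|_H^2 .
\]

The vectors $W_Qu$ are not quite supported on $\Omega_Q$. To correct this, whenever $i\notin\Omega_Q$ we move the weight $(W_Q)_{ii}$ to the box that contains $x_i$. Call the resulting diagonal matrices $W_Q'$. They still sum to the identity. For each $i$, the total weight moved is at most $\int_{\|x\|>r}\gamma\le2^{d/2}e^{-AL/2}\le e^{-AL/4}$. Therefore
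\[
\sum_Q\|(W'_Q-W_Q)u\|_H^2\le4(n+\lambda)e^{-AL/2}\|u\|^2\le\|u\|_H^2 .
\]
Taking $u_Q=W'_Qu$ in~\eqref{eq:schwarz} gives $M^{-1}\preceq4e^{5d/4}H$.

\subsection{Applying the Matrices}

The points of $\Omega_Q$ lie within distance $R=r+h\sqrt d/2$ of the center of $Q$, and $R^2=O(AL^2/d)$. In coordinates centered there,
\[
k(x-x')=\sum_\beta f_\beta(x)f_\beta(x'),\qquad f_\beta(x)=e^{-\|x\|^2/2}\,x^\beta/\sqrt{\beta!}\,.
\]
Keep the terms with $|\beta|<m=\lceil e^2R^2\rceil$. There are at most $\binom{m+d}{d}=(2L/d)^{O(d)}$ of them. The remainder is a PSD matrix with diagonal entries at most $R^{2m}/m!\le e^{-m}\le e^{-AL}$.

Let $\wt H_Q$ be $\lambda I$ plus the truncated matrix. Then $\frac12H_Q\preceq\wt H_Q\preceq H_Q$. By the Woodbury formula, $\wt H_Q$ and its inverse can be applied in $|\Omega_Q|\,(2L/d)^{O(d)}$ time. Define
\[
\wt M=\frac1{4\chi}\sum_QR_Q^\T\wt H_Q^{-1}R_Q,\qquad\kappa=16\chi e^{5d/4}.
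\]
The two bounds on $M$ give $\kappa^{-1}H^{-1}\preceq\wt M\preceq H^{-1}$.

Let $\wt H$ be the matrix whose $i$th row is the row for $x_i$ in $\wt H_Q$, extended by zeros, where $Q$ is the box containing $x_i$. Its entries are within $e^{-AL}$ of those of $H$. Since $\sum_Q|\Omega_Q|\le n\chi$, both $\wt M$ and $\wt H$ can be built and applied in $n(2L/d)^{O(d)}$ time. This includes sorting the points into boxes, because $d$ and $\ln n$ are both at most $L\le(2L/d)^d$.

\subsection{The Iteration}

Start from $\alpha^{(0)}=0$, and set $\alpha^{(s+1)}=\alpha^{(s)}+\wt M(y-\wt H\alpha^{(s)})$. The error $e^{(s)}=\alpha^{(s)}-\alpha$ satisfies
\[
e^{(s+1)}=(I-\wt MH)\,e^{(s)}-\wt M(\wt H-H)\,\alpha^{(s)} .
\]
As operators in the $H$-norm, $I-\wt MH$ has norm at most $1-1/\kappa$, and $\wt M(\wt H-H)$ has norm at most $n_\lambda e^{-AL}$. Since $\ln\kappa=O(L\ln A)$, the latter is at most $\eps/(4\kappa)$ when $A$ is large. Hence
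\[
\|e^{(s+1)}\|_H\le\Big(1-\frac1{2\kappa}\Big)\|e^{(s)}\|_H+\frac{\eps}{4\kappa}\|\alpha\|_H .
\]
After $\lceil2\kappa L\rceil=(2L/d)^{O(d)}$ steps, the error is at most $(e^{-L}+\eps/2)\|\alpha\|_H\le\eps\|\alpha\|_H$. \qed

\end{document}
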